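# Slicing Approach to Bilinear Matrix Inequalities: the Exponent of Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving a bilinear matrix inequality (BMI) globally, to a tolerance $\varepsilon$, on a bounded convex set. The pattern of products is fixed, while the matrix size and the number of linearly occurring variables are arbitrary. Branching on $N_1$ complicating variables takes of the order of $\varepsilon^{-N_1}$ convex subproblems in the worst case. We show that this exponent can be lowered for every pattern. A BMI with $m$ products needs only $O(\varepsilon^{-m/2}\log(1/\varepsilon))$ convex subproblems, and under the strong exponential time hypothesis the exponent $m/2$ is optimal for every fixed $m$. For a dense BMI in $N+N$ variables the exponent drops from $N$ to less than $(1-1/e)N$. If each complicating variable has $d$ partners of its own, the best exponent per complicating variable is at most $1-1/(d+1)$ and, under the same hypothesis, at least $1-O(d^{-1/3})$.

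## 1 Introduction

Consider the BMI

$$F(v):=F_0(v)+\sum_{(i,j)\in E}x_iy_jF_{ij}<0,\qquad v=(x,y,Z)\in\mathcal C. \tag{1}$$

Here $F_0$ is affine, all matrices are symmetric, and $\mathcal C$ is a nonempty compact convex subset of $[0,1]^{N_1}\times[0,1]^{N_2}\times R^n$. The bipartite graph $E$ is the *pattern* of the BMI. Every $x_i$ and every $y_j$ occurs in some product, and all other variables are collected in $Z$. Since $\mathcal C$ may identify variables, squares are allowed.

Put $\omega(v)=\lambda_{\max}[F(v)]$ and $\omega^*=\min_{\mathcal C}\omega$. The BMI feasibility problem (BFP) with tolerance $\varepsilon$ is the following:

*Find $v\in\mathcal C$ such that $\omega(v)\le\omega^*+\varepsilon$.*

Such a point either satisfies (1) or shows that $\omega^*\ge-\varepsilon$.

Global methods for BFP rest on branch and bound (BB) [5, 7] or on Benders decomposition [3]. Tuan, Apkarian, Hosoe and Tuy [14] observed that (1) is convex once $x$ is fixed, so that it suffices to branch on these *complicating variables*. Their bound on a rectangle of width $h$ has error $O(h)$, which leads to a grid of order $\varepsilon^{-N_1}$ rectangles. To our knowledge, $\min\{N_1,N_2\}$ is the best exponent previously available for dense BMIs, and $m$ is the best for $m$ unrelated products. The experiments in [14] also suggest that the difficulty depends on the number of products, and not only on $N_1$.

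This raises the question whether the number of complicating variables is the true exponent of the problem. We shall show that it never is.

- For every pattern, BFP is solved by $O(\varepsilon^{-\theta}\log(1/\varepsilon))$ convex subproblems, where
$$\theta\le\min\Big\{\frac{d}{d+1}N_1,\ \ N_2\Big[1-\Big(\frac{N_2}{N_2+1}\Big)^{N_1}\Big]\Big\}<N_1 \tag{2}$$
and $d$ is the largest number of products containing a single $x_i$. The constant depends only on $N_1$, $N_2$ and the size of the coefficients $F_{ij}$.
- For $m$ products the exponent is $m/2$. This remains true for polynomial matrix inequalities whose nonlinear terms are computed with $m$ multiplications.
- Under the strong exponential time hypothesis (SETH), no algorithm improves on $m/2$. Under the same hypothesis, the gain in (2) must disappear as $N_2/N_1\to\infty$.

The method does not construct a uniformly accurate relaxation of the products. It uses an alternative that holds at any minimizer. Either the objective rises steeply around the minimizer, and then a short sequence of convex programs finds it. Or the objective is nearly flat in some direction, and then an almost equally good point lies on a hyperplane of a coarse grid, where one complicating variable disappears.

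We do not determine the exact exponent for dense patterns. For $N_1=N_2=N$ it is located, under SETH, between $N/2$ and $(1-1/e)N$.

Section 2 describes the slicing algorithm and proves its convergence rate. Section 3 applies it to BFP and compares it with BB methods. Section 4 contains the lower bounds.

Throughout, $\|\cdot\|_\infty$ is the maximum norm of a vector, $\|\cdot\|$ is the spectral norm of a matrix, and logarithms are to base 2. For a set $I$ of indices of $x$, we write $E(I)=\{j: (i,j)\in E\text{ for some } i\in I\}$.

## 2 Slicing Scheme for Global Optimization and its convergence rate

We treat the more general problem

$$(P)\qquad \omega^*=\min\{\omega(v)\mid v\in\mathcal C\},\qquad \omega(v)=\varphi\big(v,(x_iy_j)_{(i,j)\in E}\big),$$

where $\varphi$ is continuous and convex on $\mathcal C\times R^E$ and satisfies

$$|\varphi(v,z)-\varphi(v,z')|\le L\|z-z'\|_\infty . \tag{3}$$

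No Lipschitz bound in $v$ is needed. For BFP, $\varphi(v,z)=\lambda_{\max}[F_0(v)+\sum z_{ij}F_{ij}]$, and $L$ is any positive number such that $\|\sum z_{ij}F_{ij}\|\le L\|z\|_\infty$ for all $z$.

### 2.1 Basic operations

For $k=1,\dots,N_1$ let $b_k=\max\{|E(I)|:|I|=k\}$, and define

$$\theta_0=0,\qquad \theta_k=\frac{b_k}{b_k+1}(1+\theta_{k-1}),\qquad \theta(E)=\theta_{N_1}. \tag{4}$$

Since $1\le b_1\le b_2\le\cdots$, induction gives $\theta_{k-1}<\theta_k<b_k$. Moreover, (4) is equivalent to

$$(\theta_k-\theta_{k-1})+\theta_k/b_k=1.$$

Given $0<\varepsilon\le L$, set

$$\Lambda=\frac{10N_1L}{\varepsilon},\qquad P_k=\lceil \Lambda^{\theta_k-\theta_{k-1}}\rceil,\qquad Q_k=\lceil \Lambda^{\theta_k/b_k}\rceil, \tag{5}$$

so that $P_kQ_k\ge\Lambda$.

A *slice* $S$ of *level* $k$ consists of a set $I$ of $k$ free indices and of values $\xi_i$ for $i\notin I$. Its feasible set is

$$\mathcal C(S)=\{v\in\mathcal C\mid x_i=\xi_i\ \ \forall i\notin I\}.$$

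At level 0 the function $\omega$ is convex on $\mathcal C(S)$. At a level $k\ge1$ we write $h=1/P_k$ and $\delta=1/Q_k$, and we use two operations.

1. *Slicing.* A *child* of $S$ is obtained by choosing $i\in I$ and fixing $x_i$ at one of the values $0,h,2h,\dots,1$. There are $k(P_k+1)$ children, all of level $k-1$.

2. *Shrinking.* Divide the range of each $y_j$, $j\in E(I)$, into $Q_k$ intervals of length $\delta$. This divides the $y$-space into at most $Q_k^{b_k}$ *cells*. In each cell we solve convex programs on one sequence of smaller and smaller cubes in the $x$-space, as follows.

Let $Y$ be a cell with center $\eta$. Let $r>0$, and let $c\in R^{N_1}$ satisfy $c_i=\xi_i$ for $i\notin I$. Consider the convex program

$$CP(c,r)\qquad \min\big\{\varphi(v,z(v))\ \big|\ v\in\mathcal C(S),\ y\in Y,\ \|x-c\|_\infty\le r\big\},$$

where $z_{ij}(v)=c_iy_j+\eta_j(x_i-c_i)$.

On its feasible set, the error $x_iy_j-z_{ij}(v)=(x_i-c_i)(y_j-\eta_j)$ vanishes for $i\notin I$ and has modulus at most $r\delta/2$ for $i\in I$. By (3), its objective differs from $\omega$ by at most $Lr\delta/2$. Hence a feasible point $\hat v$ that solves $CP(c,r)$ to within $Lr\delta$ satisfies

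$$\omega(\hat v)\le\omega(v)+2Lr\delta\quad\text{for every } v \text{ feasible for } CP(c,r). \tag{6}$$

**Shrinking rule.** *Start with $r=1/2$ and $c_i=1/2$ for $i\in I$. If $CP(c,r)$ is infeasible, stop. Otherwise solve it to within $Lr\delta$ and record the resulting point $\hat v$. If $r\le4h$, stop. Otherwise replace each $c_i$, $i\in I$, by a multiple of $r/2$ nearest to $\hat x_i$, then halve $r$ and repeat.*

Since $P_k\le2\Lambda$, this rule calls at most $\max\{1,\lceil\log P_k\rceil-2\}\le\log\Lambda$ convex programs.

The rule never backtracks, so it may discard the optimum. The next lemma shows that, when this happens, a child slice contains a substitute.

**Lemma 1** *Let $S$ have level $k\ge1$, let $v=(x,y,Z)\in\mathcal C(S)$, and let $Y$ be a cell containing $y$. Then at least one of the following holds.*

*(i) Shrinking in $Y$ records a point $\hat v$ with $\omega(\hat v)\le\omega(v)+8Lh\delta$.*

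*(ii) Some child of $S$ has a feasible point $\tilde v$ with $\omega(\tilde v)\le\omega(v)+9Lh\delta$.*

*Proof* The point $v$ is feasible for the first program. If it is feasible for every program that is called, the rule stops with $r\le4h$, and (6) gives (i).

Otherwise, there is a step with $r>4h$ such that $v$ is feasible for the current program but not for the next one. The new center is within $r/4$ of $\hat x$, and the new radius is $r/2$. Therefore

$$D:=\|\hat x-x\|_\infty>r/4>h,$$

and (6) yields

$$\omega(\hat v)-\omega(v)\le 8LD\delta. \tag{7}$$

Choose $i_0$ with $|\hat x_{i_0}-x_{i_0}|=D$. Necessarily $i_0\in I$. Every closed interval of length $h$ contains a multiple of $h$. So there is $t\in[0,h/D]\subset[0,1]$ such that the point $\tilde v=(1-t)v+t\hat v$ has $\tilde x_{i_0}$ equal to a multiple of $h$. As $\mathcal C(S)$ is convex, $\tilde v$ is feasible for a child of $S$.

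For $(i,j)\in E$ we have the identity

$$\tilde x_i\tilde y_j=(1-t)x_iy_j+t\hat x_i\hat y_j-t(1-t)(\hat x_i-x_i)(\hat y_j-y_j).$$

The last term vanishes if $i\notin I$. If $i\in I$, its modulus is at most $tD\delta$, because $y$ and $\hat y$ lie in the same cell. By (3), the convexity of $\varphi$, and (7),

$$\omega(\tilde v)\le(1-t)\omega(v)+t\omega(\hat v)+LtD\delta\le\omega(v)+9LtD\delta\le\omega(v)+9Lh\delta .$$

This is (ii). □

### 2.2 Algorithm and Convergence

**Slicing algorithm (SA)**

*Initialization.* Let the list $\mathcal S$ consist of the slice of level $N_1$, in which no variable is fixed.

*Step 1.* If $\mathcal S$ is empty, terminate and return the best recorded point. Otherwise remove the last slice $S$ from $\mathcal S$.

*Step 2.* If $S$ has level 0, minimize the convex function $\omega$ over $\mathcal C(S)$ to within $L/\Lambda$, record the point found if $\mathcal C(S)\neq\emptyset$, and go to Step 1.

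*Step 3.* Apply the shrinking rule in every cell of $S$.

*Step 4.* Append all children of $S$ to $\mathcal S$ and go to Step 1.

**Theorem 1** *For $0<\varepsilon\le L$, SA returns a point $v\in\mathcal C$ with $\omega(v)\le\omega^*+\varepsilon$. The number of convex programs it calls is at most*

$$2^{N_2+1}\,3^{N_1}N_1!\ \Lambda^{\theta(E)}\log\Lambda,\qquad \Lambda=10N_1L/\varepsilon. \tag{8}$$

*Proof* Let $S$ be a generated slice of level $k$ and let $v\in\mathcal C(S)$. We claim that the processing of $S$ and its descendants records a point of value at most

$$\omega(v)+(9k+1)L/\Lambda.$$

For $k=0$ this is Step 2. For $k\ge1$ apply Lemma 1, noting that $h\delta\le1/\Lambda$. In case (i) the claim is immediate. In case (ii) it follows from the induction hypothesis applied to $\tilde v$.

Now take $k=N_1$ and let $v$ be a global minimizer. The error is at most $(9N_1+1)L/\Lambda\le\varepsilon$.

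Let $T_k$ be the largest number of programs called for a slice of level $k$ and its descendants. Then $T_0=1$, and by (5),

$$T_k\le Q_k^{b_k}\log\Lambda+k(P_k+1)T_{k-1}\le2^{N_2}\Lambda^{\theta_k}\log\Lambda+3k\,\Lambda^{\theta_k-\theta_{k-1}}T_{k-1}.$$

Divide by $3^kk!\,\Lambda^{\theta_k}$ and sum over $k$. Since $\sum_{k\ge0}1/(3^kk!)<2$, we obtain (8). □

## 3 The BMI Feasibility Problem

### 3.1 The exponent of a pattern

To compare arbitrary algorithms, we measure running time in bit operations. Fix a pattern $E$. Call an instance of (1) *standard* if the matrices are rational, $\mathcal C$ is a polytope given by rational inequalities, and $L=1$ is admissible. The number $n$, the matrix size and the number of inequalities are part of the input.

Let $\alpha(E)$ be the infimum of all $\alpha\ge0$ for which some deterministic algorithm computes $\omega^*$ to within $\varepsilon$, for all standard instances and all rational $\varepsilon\in(0,1)$, in time

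$$\varepsilon^{-\alpha}\cdot(\text{input length})^{O(1)}.$$

**Theorem 2** *For every pattern $E$ we have $\alpha(E)\le\theta(E)$, and $\theta=\theta(E)$ satisfies (2). In particular, $\theta(E)<(1-1/e)N$ if $N_1=N_2=N$. For fixed $m$, every BFP with $m$ products is solved by $O((L/\varepsilon)^{m/2}\log(2L/\varepsilon))$ convex programs, for $0<\varepsilon\le L$.*

*Proof* For a standard instance, each subproblem minimizes the largest eigenvalue of a rational affine matrix function over a rational polytope. The additional data $\xi,\eta,c,r,\delta$ have $O(\log\Lambda)$ bits. The ellipsoid method minimizes such a function to a prescribed tolerance in time polynomial in the data and in the logarithm of the inverse tolerance [6, Section 4.3]. (One first finds the affine hull of the polytope by linear programming.) The recorded values need only be evaluated to within a constant fraction of $\varepsilon$. Hence Theorem 1 gives $\alpha(E)\le\theta(E)$.

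The expression for $\theta_k$ in (4) increases with $b_k$ and with $\theta_{k-1}$. We may therefore replace $b_k$ by either of its upper bounds $dk$ and $N_2$.

- For $b_k=dk$, the solution of (4) is $\theta_k=dk/(d+1)$.
- For $b_k=N_2$, the recursion reads $N_2-\theta_k=\frac{N_2}{N_2+1}(N_2-\theta_{k-1})$.

This proves (2). The statement for $N_1=N_2$ follows from $(N/(N+1))^N>1/e$.

Finally, given $m$ products, give each product its own copies of its two factors, and put the equations between copies into $\mathcal C$. The pattern becomes a matching, so $N_1=N_2=m$, $d=1$ and $\theta=m/2$. □

Table 1 lists the exponents for the four test families of [14] and for two dense patterns.

| Products | Equation in [14] | Grid in the $x$-space | SA |
|---|---|---|---|
| $x_1y_1$ | (88) | 1 | 1/2 |
| $x_1y_1,\ x_1y_2,\ x_1y_3$ | (89) | 1 | 3/4 |
| $x_1y_1,\ x_2y_2$ | (90) | 2 | 1 |
| $x_1y_1,\ x_2y_2,\ x_3y_3$ | (91) | 3 | 3/2 |
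| dense, $N_1=N_2=2$ | | 2 | 10/9 |
| dense, $N_1=N_2=3$ | | 3 | 111/64 |

Tab. 1: exponents of $1/\varepsilon$

**Remark 1.** The exponent $m/2$ is known for one-sided nonconvexities. Vavasis [15] obtains it for a quadratic objective with $m$ negative eigenvalues. Yamada and Hara [16] obtain it for the $m$ hyperbolas that arise in constant scaling. Both methods subdivide $m$ scalar ranges with a mesh of order $\sqrt\varepsilon$.

This does not carry over to (1). When $F_{ij}$ is indefinite, both squares in $4xy=(x+y)^2-(x-y)^2$ produce nonconvex terms, and both have to be subdivided. Nor can a better mesh help, since a triangulation approximating $xy$ to within $\varepsilon$ needs of the order of $1/\varepsilon$ pieces (see [4]). Theorem 2 says that a two-sided product nevertheless has the same exponent as a single concave square.

### 3.2 Polynomial matrix inequalities

The products may also be nested. Let $\mathcal C$ be any nonempty compact convex set, and define

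$$g_k(v)=A_k(v,g_1(v),\dots,g_{k-1}(v))\cdot B_k(v,g_1(v),\dots,g_{k-1}(v)),\qquad k=1,\dots,m,$$

where $A_k$ and $B_k$ are affine. Assume that all these factors take values in $[0,1]$ for $v\in\mathcal C$. Assume also that $A_k$ and $B_k$ are $H$-Lipschitz in $g$ for $\|\cdot\|_\infty$, where $H\ge1$.

**Proposition 1** *Let $\varphi$ be continuous, convex and satisfy (3), and let $0<\varepsilon\le L$. Then $\varphi(v,g(v))$ can be minimized over $\mathcal C$ to within $\varepsilon$ by $O((L/\varepsilon)^{m/2}\log(2L/\varepsilon))$ convex programs. The constant depends only on $m$ and $H$.*

*Proof* Introduce variables $w,x,y\in[0,1]^m$ with the linear constraints

$$x_k=A_k(v,w_1,\dots,w_{k-1}),\qquad y_k=B_k(v,w_1,\dots,w_{k-1}).$$

Put $\tau=\max_k|w_k-x_ky_k|$, and minimize

$$\varphi(v,w)+L(2H+1)^m\tau. \tag{9}$$

This is a problem $(P)$ whose pattern is a matching.

The errors $\epsilon_k=\max_{j\le k}|w_j-g_j(v)|$ satisfy $\epsilon_k\le\tau+2H\epsilon_{k-1}$, with $\epsilon_0=0$. Hence $\epsilon_m\le(2H+1)^m\tau$. So (9) is at least $\varphi(v,g(v))$, with equality for $w=g(v)$. Theorem 1 completes the proof. □

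For example, a real quadratic form of inertia $(p,q)$ is a sum of $\max\{p,q\}$ products of linear forms. Each such form among the nonlinear terms thus contributes at most $\max\{p,q\}/2$ to the exponent, whereas subdividing all its eigendirections contributes $(p+q)/2$.

### 3.3 Comparison with branch and bound

We next show that the improvement over the usual BB schemes is not merely a sharper estimate.

For a rectangle $M$ in the $(x,y)$-space, let $\beta(M)$ be the minimum of $\varphi(v,z)$ over all $v\in\mathcal C$ with $(x,y)\in M$ and all $z$ satisfying the McCormick inequalities [10] on $M$. These inequalities describe the convex hull of the graph of each product. A BB method using these bounds, without further cuts or range reduction, must end with a cover of the box by rectangles satisfying

$$\beta(M)\ge\omega^*-\varepsilon. \tag{10}$$

**Proposition 2** *Fix $N_1=N_2=N$.*

*(i) There is a BMI with $N$ products for which any such cover has $\Omega(\varepsilon^{-N})$ members if only the $x$-space is subdivided, as in [14].*

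*(ii) For $N\ge2$ there is a dense BMI for which any such cover has $\Omega(\varepsilon^{-(N-1)})$ members, even if both spaces are subdivided.*

*Proof* (i) Let $\mathcal C$ be given by $y=x\in[0,1]^N$ and $x_i^2\le Z_i\le1$. Let $F(v)=\sum_i(Z_i-x_iy_i)$, so that $\omega^*=0$.

Passing to a subrectangle cannot decrease $\beta$. We may therefore intersect each $x$-rectangle with $[1/4,3/4]^N$. Let $[p,q]$ be a nonempty intersection, and put $t_i=p_i/(1-q_i+p_i)$. The point

$$(x_i,y_i,z_{ii})=(1-t_i)(p_i,0,0)+t_i(q_i,1,q_i)=(t_i,t_i,q_it_i)$$

satisfies the McCormick inequalities, and $t_i\in[p_i,q_i]$. Taking $Z_i=t_i^2$ gives

$$\beta\le-\sum_it_i(1-t_i)(q_i-p_i)\le-\tfrac3{16}\sum_i(q_i-p_i).$$

By (10), every side has length at most $16\varepsilon/3$. Comparing volumes proves (i).

(ii) Let $\mathcal C=\{(x,y)\in[0,1]^{2N}\mid\sum x_i=N/2\}$ and $F(v)=\sum_{i,j}x_iy_j-\frac N2\sum_jy_j$. Then $\omega\equiv0$ on $\mathcal C$.

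Let $M=M_x\times M_y$ meet $\mathcal C$. Let $r$ be the $\|\cdot\|_\infty$-diameter of $M_x\cap\{\sum x_i=N/2\}$, and let $s$ be the longest side of $M_y$. Take for $x$ the midpoint of a diameter and for $y$ the center of $M_y$.

At this point every lower McCormick envelope is at most the corresponding product, and one of them is smaller by at least $rs/4$. So (10) gives $rs\le4\varepsilon$.

In the coordinates $(x_1,\dots,x_{N-1},y)$, the volume of $M\cap\mathcal C$ is therefore at most $r^{N-1}s^N\le(4\varepsilon)^{N-1}$. The volume of $\mathcal C$ is positive, and (ii) follows. □

Since $(1-1/e)N<N-1$ for $N\ge3$, SA has a smaller worst-case exponent on these dense patterns than every rectangular BB method of the above kind.

## 4 Lower Bounds

SETH [8] asserts that for every $\gamma>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $n_0$ variables cannot be decided in time $O(2^{(1-\gamma)n_0})$. We shall encode a formula in a BMI with a fixed pattern.

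### 4.1 Encoding digits by products

Let $B=2^\ell$ with $\ell\ge1$, and consider $T\ge3$ digits $\nu_1,\dots,\nu_T\in\{0,\dots,B-1\}$.

A *local distribution* $\pi$ assigns a probability distribution to every set of at most three digits, with consistent marginals. This is the relaxation of Sherali and Adams [13]. The local distributions form a polytope whose description has size polynomial in $B$ and $T$.

Expectation under $\pi$ defines a linear functional $\mathbb E$ on sums of functions of at most three digits each. It is well defined because the products of at most three indicators $1[\nu_t=j]$, with $j\ne0$ and distinct $t$, form a basis of this space. We write $\operatorname{Cov}(f,g)=\mathbb E[fg]-\mathbb Ef\,\mathbb Eg$. The symbol $\bar\nu_t$ denotes an integer median of $\nu_t$ under $\pi$.

**Lemma 2** *There is an absolute constant $C_0$ such that the following holds for every $\ell\ge1$ in each of the cases*

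$$\text{(a)}\ \ d=1,\ \ \mu=2^{-(2\ell+10)};\qquad\qquad \text{(b)}\ \ d\ge C_0\ell^3+1,\ \ \mu=2^{-(\ell+17)}.$$

*There are functions $\mathsf x(\nu)\in[0,1]$ and $\mathsf y(\nu)\in[0,1]^d$, which are sums of rational-valued functions of one digit and of at most two digits respectively, such that every local distribution satisfies*

$$\max_j|\operatorname{Cov}(\mathsf x,\mathsf y_j)|\ge c\,\mu^T\max_t\pi(\nu_t\ne\bar\nu_t). \tag{11}$$

*The constant $c>0$ is independent of $T$. For fixed $\ell$ and $d$, the functions can be constructed in time polynomial in $T$.*

*Proof* Put $\rho=1/(32B)$ and $\mathsf x=\sum_t\rho^t\nu_t$. Given $\pi$, let

$$D_t=\nu_t-\bar\nu_t,\qquad a_t=\mathbb E|D_t|\ge\pi(\nu_t\neq\bar\nu_t).$$

Each of the events $D_t>0$ and $D_t<0$ has probability at most $1/2$. Hence $|\mathbb E\operatorname{sgn}D_t|\le1/2$. Applying the Cauchy–Schwarz inequality to the positive and negative parts of $D_t$ gives $(\mathbb ED_t)^2\le\frac12\mathbb ED_t^2$. Since $D_t$ is an integer, it follows that

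$$\operatorname{Cov}(D_t,\operatorname{sgn}D_t)\ge a_t/2,\qquad \operatorname{Cov}(D_t,D_t)\ge a_t/2. \tag{12}$$

Next, let $G$ depend on $\nu_t$ and at most one other digit. Suppose that $|G|\le\kappa$ and that $G=0$ whenever $D_t=0$. Then for every $s$,

$$|\operatorname{Cov}(D_s,G)|\le2\kappa\min\{a_s,Ba_t\}. \tag{13}$$

Indeed, at most three digits are involved, so $\mathbb E$ is a true expectation here. Each of the two terms of the covariance is at most $\kappa a_s$ in modulus, and also at most $\kappa Ba_t$.

*Case (a).* Take $\mathsf y=\mathsf x$. By (13), $|\operatorname{Cov}(D_s,D_t)|\le2Ba_s$. Using this for $s<t$ together with (12), we get

$$\operatorname{Cov}(\mathsf x,\mathsf x)\ge\Big(\frac12-\frac{4B\rho}{1-\rho}\Big)\sum_t\rho^{2t}a_t\ge\frac15\sum_t\rho^{2t}a_t.$$

As $\rho^2=\mu$, this gives (11).

*Case (b).* By Lemma 3 in the Appendix, there are rational vectors $p_i,q_j$ of dimension $d-1$ such that $\Gamma(i,j):=\langle p_i,q_j\rangle$ differs from $\operatorname{sgn}(j-i)$ by at most $0.01$. With $\sigma=1/64$, put

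$$\mathsf y=\Big(\sum_t\sigma^tq_{\nu_t},\ \ \sum_{t<u}\sigma^{t+u}\Gamma(\nu_t,\nu_u)\Big),\qquad \lambda=\Big(\sum_t\sigma^tp_{\bar\nu_t},\ -1\Big).$$

Both vectors are bounded independently of $T$. Only $\lambda$ depends on $\pi$. Collecting terms gives

$$\langle\lambda,\mathsf y\rangle=\text{const}+\sum_t\sigma^{2t}G_t,\qquad G_t=\operatorname{sgn}D_t+\sum_{u\ge t}R_{tu},$$

where

$$R_{tt}=\Gamma(\bar\nu_t,\nu_t)-\Gamma(\bar\nu_t,\bar\nu_t)-\operatorname{sgn}D_t,$$

$$R_{tu}=\sigma^{u-t}\big[\Gamma(\bar\nu_t,\nu_u)-\Gamma(\nu_t,\nu_u)+\Gamma(\bar\nu_u,\nu_t)-\Gamma(\bar\nu_u,\bar\nu_t)\big]\qquad(u>t).$$

Every $R_{tu}$ vanishes when $D_t=0$, and

$$\sum_{u\ge t}\max|R_{tu}|\le0.02+4.04/63<0.1.$$

Applying (12) and (13) term by term, we obtain

$$\operatorname{Cov}(D_t,G_t)\ge0.3\,a_t,\qquad |\operatorname{Cov}(D_s,G_t)|\le2.2\min\{a_s,Ba_t\}.$$

In the sum $\sum_{s,t}\rho^s\sigma^{2t}\operatorname{Cov}(D_s,G_t)$, bound the minimum by $a_s$ when $s<t$ and by $Ba_t$ when $s>t$. This yields

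$$\operatorname{Cov}(\mathsf x,\langle\lambda,\mathsf y\rangle)\ge\Big(0.3-\frac{2.2\,\sigma^2}{1-\sigma^2}-\frac{2.2\,B\rho}{1-\rho}\Big)\sum_t(\rho\sigma^2)^ta_t\ge\frac15\sum_t\mu^ta_t .$$

Since $\lambda$ is bounded, (11) follows. An affine rescaling independent of $T$ puts $\mathsf y$ into $[0,1]^d$ and changes only $c$. □

**Remark 2.** The last coordinate of $\mathsf y$ in case (b) has the form of the central coordinate of a product in a Heisenberg group. It cancels the interference between different digits. The construction is related in spirit to the vertical curves of Antonelli and Young [2].

### 4.2 Optimality of the exponents

Let $E_{m,d}$ be the pattern with $m$ variables $x_i$, each multiplied by $d$ variables $y_{ij}$ of its own.

**Theorem 3** *Assume SETH. There is an absolute constant $C$ such that, for all fixed $m,d\ge1$,*

$$\alpha(E_{m,1})=\frac m2,\qquad\quad m\big(1-Cd^{-1/3}\big)\le\alpha(E_{m,d})\le m\Big(1-\frac1{d+1}\Big).$$

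*For the dense pattern $E$ with $N_1\le N_2$,*

$$\alpha(E)\ge N_1\max\big\{1/2,\ 1-C\lfloor N_2/N_1\rfloor^{-1/3}\big\}.$$

*Proof* The upper bounds are contained in Theorem 2. For the lower bounds, fix $\ell,d,\mu$ as in either case of Lemma 2.

Take a $k$-CNF formula in $n_0$ variables, and let $T=\max\{3,\lceil n_0/(m\ell)\rceil\}$. Identify its variables with distinct bits of $m$ strings of $T$ digits each.

Let $\pi^1,\dots,\pi^m$ be local distributions for these strings, with expectations $\mathbb E^i$. Define the polytope $\mathcal C$ in the variables $x$, $y$ and $Z=(\pi^1,\dots,\pi^m,w)$ by the constraints on the $\pi^i$ and by

$$x_i=\mathbb E^i\mathsf x\in[0,1],\qquad y_{ij}=\mathbb E^i\mathsf y_j\in[0,1],\qquad w_{ij}=\mathbb E^i[\mathsf x\,\mathsf y_j].$$

For every clause, add the linear inequality

$$\sum_{\text{literals of the clause}}\text{(probability that the literal is true)}\ \ge\ 1. \tag{14}$$

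Each probability in (14) is taken from a one-digit marginal. If $\mathcal C$ is empty, which linear programming detects, the formula is unsatisfiable. So assume that $\mathcal C\neq\emptyset$.

Let $F(v)$ be the diagonal matrix with entries $\pm(w_{ij}-x_iy_{ij})$. This is a standard instance with pattern $E_{m,d}$, of size polynomial in $n_0$ for fixed $k$, and

$$\omega(v)=\max_{i,j}|\operatorname{Cov}^i(\mathsf x,\mathsf y_j)|.$$

If the formula is satisfiable, the point masses at a satisfying assignment give $\omega^*=0$.

Suppose it is unsatisfiable, and take any $v\in\mathcal C$. The medians of the digits define an assignment, which violates some clause. By (14), some literal of this clause is true with probability at least $1/k$. The digit containing this literal therefore differs from its median with probability at least $1/k$. By (11),

$$\omega^*\ge c\mu^T/k.$$

Thus computing $\omega^*$ to within $\varepsilon=c\mu^T/(3k)$ decides satisfiability. An algorithm with exponent $\alpha$ would do so in time

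$$2^{\,n_0\,\alpha\log(1/\mu)/(m\ell)}\cdot n_0^{O(1)}.$$

The coefficient of $n_0$ in the exponent does not depend on $k$. Hence SETH implies

$$\alpha(E_{m,d})\ge\frac{m\ell}{\log(1/\mu)}.$$

In case (a) the right side is $m\ell/(2\ell+10)$, which tends to $m/2$ as $\ell\to\infty$.

In case (b) it is $m\ell/(\ell+17)$. Taking $\ell=\lfloor((d-1)/C_0)^{1/3}\rfloor$ gives the stated bound. The finitely many $d$ for which this $\ell$ is zero are covered by enlarging $C$.

Finally, $\alpha$ cannot decrease when the pattern is enlarged, since the new coefficients may be zero. The dense pattern contains both $E_{N_1,1}$ and $E_{N_1,\lfloor N_2/N_1\rfloor}$. □

**Remark 3.** A single nonconvex square or product is already known to cause NP-hardness [11, 12]. Theorem 3 determines the exponent for $m$ products. It also gives a precise form to the observation in [14] that the number of products matters. With one complicating variable, the exponent is $1/2$ for one product and tends to 1 as products are added.

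**Remark 4.** The other problem studied in [14], called LFP there, consists of an LMI and $m$ equations $x_iy_i=1$. The same proof shows that, under SETH, minimizing $\max_i|x_iy_i-1|$ over a polytope with $x_i,y_i\in[1/2,4]$ has exponent exactly $m/2$.

To see this, use case (a), and divide $\pi^i$ by $\kappa_i=\mathbb E^i(1+\mathsf x)\in[1,2]$. The rescaled families again form a polytope. The quantities

$$x_i=1/\kappa_i,\qquad y_i=\mathbb E^i[(1+\mathsf x)^2]/\kappa_i$$

are linear on this polytope, and $x_iy_i-1=\operatorname{Cov}^i(\mathsf x,\mathsf x)/\kappa_i^2$. Impose (14) on the rescaled weights, with right side $1/2$. The gap is then at least $c\mu^T/(8k)$, and the argument ends as before.

This statement concerns general linear constraints. It makes no claim about the special LMIs generated by a plant.

## 5 Conclusion

For every fixed pattern, a BMI can be solved globally with an exponent smaller than its number of complicating variables. For $m$ products the exponent is $m/2$, which is optimal under SETH. For dense BMIs in $N+N$ variables it is below $0.633N$.

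When $N_2$ is much larger than $N_1$, as when a few gains multiply many entries of a Lyapunov matrix, the gain is small. Theorem 3 shows that, under SETH, this is unavoidable for general BMIs.

These are worst-case results. The constant in (8) is exponential in $N_2$, and no numerical experiments are reported. The main question left open is whether the exponent of the dense $N\times N$ pattern equals $N/2$.

APPENDIX

The following bound on the approximate rank of the comparison matrix is known (see [1]). We include a proof.

**Lemma 3** *For $B=2^\ell$, $\ell\ge1$, there are rational vectors $p_i,q_j$, $0\le i,j<B$, of dimension at most $C_0\ell^3$, such that*

$$|\langle p_i,q_j\rangle-\operatorname{sgn}(j-i)|\le0.01.$$

*Here $C_0$ is an absolute constant.*

*Proof* Index coordinates by the nonempty binary strings of length at most $\ell$. Let $q_j$ be the indicator vector of the $\ell$ prefixes of $j$.

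To define $p_i$, reverse the last bit of each prefix of $i$. At the resulting string put $+1$ if the new bit is 1, and $-1$ if it is 0. All other entries are zero.

Only the first bit in which $i$ and $j$ differ contributes to the scalar product. So $\langle p_i,q_j\rangle=\operatorname{sgn}(j-i)$, and all squared Euclidean norms equal $\ell$.

The Johnson–Lindenstrauss lemma [9] states that, for $K\ge2$ vectors and $0<\tau<1$, there is a linear map into dimension $O(\tau^{-2}\log K)$ that preserves their squared norms up to factors $1\pm\tau$. Apply it to the $2B^2$ vectors $p_i\pm q_j$ with $\tau=1/(200\ell)$. The resulting dimension is $O(\ell^3)$. By polarization, each scalar product changes by at most $\tau\ell=0.005$. A sufficiently close rational approximation finishes the proof. □
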